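\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\BX}{\mathbf X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
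\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\artanh}{artanh}

\title[Spurious roots of the likelihood equation for SDEs]
{Spurious roots of the likelihood equation for ergodic stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The paper determines the drift models for which the discretized likelihood equation of an ergodic stochastic differential equation has no solutions other than local maxima. The necessary and sufficient condition is that second derivatives of the drift in the parameter agree, modulo first derivatives, with gradients of convex functions satisfying an explicit inequality and having a prescribed minimum point. A weaker condition, involving the generator, characterizes uniqueness of the pseudo-true parameter under misspecification. Either condition forces the non-gradient part of the model to be affine up to reparametrization. The first forces the whole model to be affine in several large classes, including all analytic scalar models with at least two parameters. In contrast with nonlinear regression, however, curved models without spurious roots do exist.
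\end{abstract}

\maketitle

\section{Introduction.}\label{sec:intro}

Saturating reaction rates, density dependence in population growth, and structural constraints on mean reversion all lead to stochastic differential equations (SDEs) whose drift is nonlinear in its parameter. Such models are usually fitted by solving a likelihood equation numerically, and one then needs to know whether the solution found is a maximum. This paper identifies the models for which that is guaranteed.

Consider the ergodic $d$-dimensional SDE
\begin{equation}\label{eq:sde}
dX(t)=b(\mu,X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0,
\end{equation}
where $\mu$ lies in an open convex set $\M\subset\R^{n_0}$. Put $a=\sigma\sigma^T$ and $\beta=a^{-1}b$. For data $\bx=(x_0,\dots,x_m)$ with time gap $\delta$ and time span $T=m\delta$, the discretized log-likelihood is
\begin{equation}\label{eq:lik}
\ell(\mu)=\sum_{i=1}^m\beta(\mu,x_{i-1})\cdot(x_i-x_{i-1})-\frac\delta2\sum_{i=1}^m(\beta^Ta\beta)(\mu,x_{i-1}).
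\end{equation}

Ganguly \cite{Gan} proves consistency and asymptotic normality of the maximizer of $T^{-1}\ell-\gamma_T$, where $\gamma_T$ is a vanishing penalty, without assuming that $\M$ is compact. On an open parameter space he replaces compactness by the hypothesis that the penalized likelihood equation has a unique solution \emph{for every data set and every $\delta\in[0,1]$} \cite[Section 3.2, hypothesis (E)(b)]{Gan}. The examples given there are linear in $\mu$. We ask which other models can have this property, and whether they are all linear models in disguise.

The question does not seem to have been studied. For drifts linear in $\mu$ the likelihood is a concave quadratic, a fact exploited in \cite{KS,MS}. For nonlinear drifts, existing work assumes a unique nondegenerate maximum \cite{HLV}, or analyzes a global maximizer over a compact set \cite{Ngu}. The classical criterion of \cite{MSS} gives a unique root if the likelihood tends to $-\infty$ at the boundary and its Hessian is negative definite at every root. It does not say for which drifts this happens. See \cite{SWY} for a general survey of multiple roots.

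For regression with a fixed design the answer is well known. If the model surface has nonzero normal curvature at some point, a large residual in a suitable normal direction makes that point a root which is not a maximum. See \cite{Efr,Paz} for this geometry, and \cite{Dem,Sun} for the resulting multimodality. The global counterpart is the Bunt--Motzkin theorem that a closed set with unique nearest points is convex, which extends to Bregman divergences \cite{BWYY}. These arguments do not apply to \eqref{eq:lik}. Here each response is the next design point, so the residuals cannot be chosen freely. For instance, whatever the data,
\begin{equation}\label{eq:telescope}
\sum_{i=1}^k\nabla\Phi(x_{i-1})\cdot(x_i-x_{i-1})\le\Phi(x_k)-\Phi(x_0)\qquad\text{for every convex }\Phi\in C^1 .
\end{equation}

Our first result, Theorem \ref{th:sample}, shows that at high frequency \eqref{eq:telescope} is the only constraint that matters. It gives a necessary and sufficient condition on the coefficients for every root to be a local maximum. The condition is necessary for the hypothesis of \cite{Gan} with $C^1$-vanishing penalties, and it is locally sufficient. Theorem \ref{th:limit} solves the corresponding problem for the limiting contrast under a misspecified drift; it is an analogue of the Bunt--Motzkin theorem for diffusions. Theorem \ref{th:rigid} derives rigidity from these criteria. Examples \ref{ex:tanh} and \ref{ex:ou} show that the conclusion from regression is nevertheless false for SDEs: there are curved models in which every root is a maximum.

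Two ingredients come from elsewhere. One is Rockafellar's description of cyclically monotone maps \cite{Roc}. The other is the parametrization of stationary diffusions by a density and a divergence-free current, which is standard in large deviation theory \cite{MNW}. We combine each with a separation argument, in which ergodicity excludes the degenerate case through a Liouville property.

\medskip\noindent
{\em Outline:} Section \ref{sec:frame} introduces the framework and the two criteria. Section \ref{sec:main} states the results and gives examples. Section \ref{sec:aux} contains auxiliary results, and the theorems are proved in Section \ref{sec:proofs}. Three elementary lemmas are in Appendix \ref{sec:app}.

\medskip\noindent
{\em Notations:} \textbullet\ $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. \textbullet\ $H[e,e]=e^THe$. \textbullet\ $L_\mu\Phi=\frac12\tr(aD^2\Phi)+b(\mu,\cdot)\cdot\nabla\Phi$ is the generator of \eqref{eq:sde}, and $\PP_\mu$ is the law of its solution. \textbullet\ $\BX=(X(0),X(\delta),\dots,X(m\delta))$ is the sample. \textbullet\ A \emph{gradient} is a vector field $\nabla U$ with $U\in C^1(\R^d)$. \textbullet\ The divergence of a matrix field is taken row by row. \textbullet\ $C^k_{\rm loc}$ convergence means locally uniform convergence of all derivatives of order at most $k$. \textbullet\ $C$ denotes a constant that may change from line to line.

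\section{Mathematical Framework}\label{sec:frame}

The diffusion coefficient is fixed throughout. If it depends on a parameter, as in \cite{Gan}, the results apply to each value of that parameter.

\subsection{Roots of the likelihood equation}

A \emph{root} is a point of $\M$ at which $\nabla\ell=0$. A root is \emph{spurious} if it is not a local maximizer of $\ell$. Without a penalty we cannot ask for a unique root for all data, since $\ell\equiv0$ when $\delta=0$ and the data are constant. We therefore ask for the absence of spurious roots; Theorem \ref{th:sample} relates this to uniqueness.

Call a critical point of a $C^2$ function \emph{unstable} if the Hessian there is invertible and has a positive eigenvalue. For an open set $O\subset\M$, let $\cS(O)=\cS_{m,\delta}(O)$ be the set of data for which $\ell$ has an unstable critical point in $O$. Such a point is a spurious root, and $\cS(O)$ is open by Lemma \ref{lem:persist}.

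Let $B=D_\mu\beta$, a $d\times n_0$ matrix. The \emph{tangent space} of the model at $\mu$ is the space of vector fields $\cT_\mu=\{B(\mu,\cdot)\xi:\xi\in\R^{n_0}\}$. For $e,\tau\in\R^{n_0}$ put
\[
\beta_{ee}=\sum_{j,k}e_je_k\,\partial_{\mu_j}\partial_{\mu_k}\beta,\qquad q_e=(Be)^Ta\,(Be),\qquad w_\tau=\beta_{ee}-B\tau .
\]
We omit $\mu$ from the notation when it is fixed. Differentiating \eqref{eq:lik} twice gives
\begin{equation}\label{eq:key}
D^2\ell[e,e]-\tau\cdot\nabla\ell=\sum_{i=1}^m w_\tau(x_{i-1})\cdot(x_i-x_{i-1})-\delta\sum_{i=1}^m(b\cdot w_\tau+q_e)(x_{i-1}).
\end{equation}

The model is \emph{flat} if $b(\mu,x)=b_0(x)+B_0(x)\phi(\mu)$ for some local diffeomorphism $\phi:\M\to\R^{n_0}$. Otherwise it is \emph{curved}.

\subsection{Assumptions}

The finite-sample results need only the following condition.

\begin{condition}\label{cond:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
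\item $\sigma$ is continuous, $a(x)$ is positive definite for all $x$, and $b$, $D_\mu b$, $D^2_\mu b$ exist and are jointly continuous.
\item For each $\mu$, \eqref{eq:sde} defines a nonexplosive Markov process with a stationary distribution $\pi_\mu$. Its transition probabilities charge every nonempty open set.
\item For each $\mu$, the information matrix $\Sigma_\mu=\int B^TaB\,d\pi_\mu$ is finite and positive definite.
\end{enumerate}
\end{condition}

For the results on limiting contrasts we use a smooth version of the assumptions of \cite{Gan}.

\begin{condition}\label{cond:smooth}
Condition \ref{cond:basic} holds, $b$ and $\sigma$ are $C^\infty$, and there is a $C^2$ function $V\ge1$ with compact sublevel sets such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each $\mu$, $\limsup L_\mu V<0$ and $\nabla V^Ta\nabla V=o(V|L_\mu V|)$ as $|x|\to\infty$.
\item For some $p$, $|\nabla V|+\|D^2V\|\le CV^p$, and $V((1-u)x+uy)\le C(V(x)^p+V(y)^p)$ for $0\le u\le1$.
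\item The functions $b,\sigma,a^{-1}$ and each of their partial derivatives are bounded by a multiple of a power of $V$, locally uniformly in $\mu$.
\end{enumerate}
\end{condition}

\subsection{The limiting contrast under misspecification}

Assume Condition \ref{cond:smooth}. A drift $b_*$ is \emph{admissible} if $b_*=b(\mu,\cdot)+h$ for some $\mu\in\M$ and $h\in C_c^\infty(\R^d,\R^d)$. Write $L_*$ and $\PP_*$ for the generator and law of the diffusion with coefficients $(b_*,\sigma)$. This diffusion satisfies the same Lyapunov conditions.

We use the following facts from \cite[Section 4]{Gan}. There is a unique stationary distribution $\pi_*$, and for every $p$,
\begin{equation}\label{eq:moments}
\sup_{T\ge1}\frac1T\,\EE_*\int_0^TV(X(t))^p\,dt<\infty,\qquad\text{whence}\quad\int V^p\,d\pi_*<\infty .
\end{equation}
Suppose that $f(\mu,x)\in\R^d$, $g(\mu,x)\in\R$ and their first derivatives obey bounds as in Condition \ref{cond:smooth}(iii). Then, as $\delta\to0$ and $T\to\infty$,
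\[
\frac1T\sum_{i=1}^m f(\mu,X_{i-1})\cdot(X_i-X_{i-1})\to\int f\cdot b_*\,d\pi_*,\qquad
\frac1m\sum_{i=1}^m g(\mu,X_{i-1})\to\int g\,d\pi_*
\]
in probability, locally uniformly in $\mu$, where $X_i=X(i\delta)$. Applying this to \eqref{eq:lik} and its derivatives, we get
\begin{equation}\label{eq:limit}
T^{-1}\ell\to\cL_*\ \text{ in $C^2_{\rm loc}$ in $\PP_*$-probability},\qquad
\cL_*(\mu)=\int\Big(\beta\cdot b_*-\frac12\beta^Ta\beta\Big)(\mu,x)\,\pi_*(dx).
\end{equation}

Up to an additive constant, $\cL_*(\mu)$ equals $-\frac12\int(b-b_*)^Ta^{-1}(b-b_*)\,d\pi_*$. Its maximizers are the \emph{pseudo-true} parameters \cite{McK}. This is not an ordinary nearest point problem, because the weight $\pi_*$ depends on the target $b_*$.

We call the model \emph{proper} if, for some ball $K\subset\R^d$, all sublevel sets of $\mu\mapsto\int_K|b(\mu,x)|^2dx$ are compact subsets of $\M$. By ellipticity $\pi_*$ has a smooth positive density, which we denote by the same symbol. Hence, in a proper model, every $\cL_*$ has compact superlevel sets.

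\subsection{The two criteria}

\begin{definition}\label{def:PQ}
Fix $\mu\in\M$ and $e\in\R^{n_0}$. A vector $\tau\in\R^{n_0}$ is a \emph{convex multiplier} at $(\mu,e)$ if $w_\tau=\nabla\Phi$ for a convex function $\Phi\in C^1(\R^d)$ with
\[
b\cdot\nabla\Phi+q_e\ge0\quad\text{on }\R^d .
\]
Under Condition \ref{cond:smooth}, $\tau$ is an \emph{elliptic multiplier} at $(\mu,e)$ if $w_\tau=\nabla\Phi$ for a function $\Phi$, not necessarily convex, with
\[
L_\mu\Phi+q_e\ge0\quad\text{on }\R^d .
\]
We consider two properties of the model at $\mu$.
\begin{enumerate}
\item[(P)] For every $e\in\R^{n_0}$ and $z\in\R^d$ there is a convex multiplier $\tau$ with $w_\tau(z)=0$.
\item[(Q)] For every $e\in\R^{n_0}$ there is an elliptic multiplier.
\end{enumerate}
\end{definition}

A flat model satisfies (P) with $w_\tau=0$. Under Condition \ref{cond:smooth}, (P) implies (Q). If $B(\mu,z)$ is injective, there is at most one candidate for $\tau$ in (P).

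\section{Characterization and rigidity theorems}\label{sec:main}

\subsection{Finite samples}

\begin{theorem}[Absence of spurious roots]\label{th:sample}
Under Condition \ref{cond:basic} the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Property {\rm(P)} holds at every $\mu\in\M$.
\item Every $\mu_1\in\M$ is the center of an open ball in $\M$, of radius $r$ say, with the following property. Put $\gamma(\mu)=-\log(r^2-|\mu-\mu_1|^2)$. For all $\lambda>0$, $m\ge1$, $\delta\ge0$ and all data, $\ell-\lambda\gamma$ has exactly one critical point in the ball and attains its maximum there.
\item For all $m\ge1$, $\delta\ge0$ and all data, there is no spurious root.
\item For some $\mu_0$ and $x_0$, and along some sequence with $\delta\downarrow0$ and $T\to\infty$, the sample $\BX$ has no spurious root $\PP_{\mu_0}$-almost surely.
\end{enumerate}
When these hold and $\ell$ has compact superlevel sets, every root is a global maximizer.

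Suppose instead that {\rm(P)} fails at $\mu$. Then for every neighborhood $O$ of $\mu$ and every $x_0$ there are $\delta_0,T_0>0$ such that
\begin{equation}\label{eq:positive}
\PP_{\mu_0}\big(\BX\in\cS(O)\big)>0\qquad\text{for all }\mu_0\in\M,\ 0<\delta\le\delta_0,\ T\ge T_0 .
\end{equation}
Moreover, let $\gamma_T\to0$ in $C^1_{\rm loc}(\M)$. For all small $\delta$ and large $T$, with positive probability $T^{-1}\ell-\gamma_T$ has a critical point that is not a global maximizer.
\end{theorem}

\begin{remark}
Suppose the penalized estimator of \cite{Gan} exists and is the only solution of the penalized likelihood equation, with a penalty vanishing in $C^1_{\rm loc}$. The last assertion shows that (P) must then hold everywhere. Conversely, by (ii), property (P) yields that hypothesis on a ball around any parameter value, with an arbitrarily small multiple of a fixed penalty.
\end{remark}

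\subsection{Limiting contrasts}

The event in \eqref{eq:positive} may require data with an abnormal quadratic variation. The next theorem treats data that come from a diffusion with the correct $\sigma$.

\begin{theorem}[Uniqueness of the pseudo-true parameter]\label{th:limit}
Under Condition \ref{cond:smooth} the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Property {\rm(Q)} holds at every $\mu\in\M$.
\item For every admissible $b_*$, the Hessian of $\cL_*$ is negative definite at each critical point.
\end{enumerate}
If the model is proper, they are also equivalent to each of the following.
\begin{enumerate}[label=(\roman*),start=3]
\item For every admissible $b_*$, $\cL_*$ has exactly one critical point.
\item For every admissible $b_*$, there is exactly one pseudo-true parameter.
\end{enumerate}
If {\rm(Q)} fails at $\mu$, there is an admissible $b_*$ such that, for every neighborhood $O$ of $\mu$ and every $\mu_0\in\M$,
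\begin{equation}\label{eq:exp}
\PP_*\big(\BX\in\cS(O)\big)\to1,\qquad
\liminf\frac1T\log\PP_{\mu_0}\big(\BX\in\cS(O)\big)>-\infty .
\end{equation}
Here $\delta\to0$ and $T\to\infty$ at arbitrary relative rates, and properness is not needed.
\end{theorem}

\begin{remark}
For an Ornstein--Uhlenbeck (OU) model with $b(\mu,x)=-H(\mu)x$ and $a=I$, property (Q) is a semidefinite feasibility problem for each $e$. It asks for a $\tau$ such that $A=\partial_\tau H-\partial_e^2H$ is symmetric, $\tr A\ge0$, and $2(\partial_eH)^T(\partial_eH)-H^TA-AH$ is positive semidefinite.
\end{remark}

\subsection{Rigidity}

\begin{theorem}\label{th:rigid}
Assume Condition \ref{cond:basic}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that {\rm(P)} holds everywhere, or that Condition \ref{cond:smooth} is satisfied and {\rm(Q)} holds everywhere. Then for some $0\le k\le n_0$,
\begin{equation}\label{eq:vort}
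\beta(\mu,\cdot)=\omega_0+\sum_{j=1}^k\phi_j(\mu)\,\omega_j+\nabla U_\mu ,
\end{equation}
where $\omega_0,\dots,\omega_k$ are fixed vector fields, $\omega_1,\dots,\omega_k$ are linearly independent modulo gradients, and $\phi:\M\to\R^k$ is a submersion.
\item Suppose that {\rm(P)} holds everywhere. Then the model is flat in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item no $\cT_\mu$ contains a nonzero gradient;
\item $d=1$, $n_0\ge2$, and $\beta$ is real analytic;
\item $n_0=1$, and the fields $\beta(\mu,\cdot)$ are polynomials of bounded degree.
\end{enumerate}
\end{enumerate}
\end{theorem}

In cases (a)--(c), therefore, the flat models are the only ones without spurious roots. For instance, take the theta-logistic model on the logarithmic scale, $b=\mu_1-\mu_2e^{\mu_3x}$, with $\mu\in(0,\infty)^3$ and $a=1$. It is curved, because $x^2e^{\mu_3x}\notin\cT_\mu$. By (b) and \eqref{eq:positive}, it has spurious roots with positive probability for all small $\delta$ and large $T$.

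The first two examples below show that the restrictions on $d$ and $n_0$ in (b) and (c) cannot be dropped.

\begin{example}[A curved model with a unique root]\label{ex:tanh}
Let $d=n_0=1$, $a=1$, $\M=(-1,1)$ and
\[
b(\mu,x)=\mu-\Big(2-\frac{\mu^2}{20}\Big)\tanh x .
\]
Condition \ref{cond:smooth} holds with $V=1+x^2$. The model is an arc of a parabola in the plane spanned by $1$ and $\tanh$, so it is curved. Here $B=1+\frac{\mu}{10}\tanh x\ge\frac9{10}$. For $e=1$ and a given $z$, take
\[
\tau=\frac{\tanh z}{10+\mu\tanh z},\qquad\text{so that}\qquad
w_\tau(x)=\frac{\tanh x-\tanh z}{10+\mu\tanh z}.
\]
This function is increasing and vanishes at $z$. Also $|bw_\tau|\le3\cdot\frac29<\frac{81}{100}\le q_e$. Thus (P) holds.

Now use $\nu=\artanh\mu\in\R$ as the parameter, with the ridge penalty $\gamma=\nu^2$. As a function of $\mu$,
\[
\gamma'=2\nu\cosh^2\nu,\qquad \gamma''=(2+4\mu\nu)\cosh^4\nu>|\gamma'| .
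\]
By \eqref{eq:key} and \eqref{eq:telescope} with $z=x_{m-1}$, we have $\ell''\le\tau\ell'\le|\ell'|/9$. So for $\lambda>0$, the function $\ell-\lambda\gamma$ has negative second derivative at each critical point. It tends to $-\infty$ at $\mu=\pm1$. Hence the penalized likelihood equation has exactly one solution $\nu\in\R$ for all data, all $\delta\ge0$ and all $\lambda>0$. The hypothesis of \cite{Gan} thus holds for a curved model, with the usual ridge penalty on the whole line.
\end{example}

\begin{example}[A curved OU model]\label{ex:ou}
Let $d=n_0=2$, $a=I$, $\M=\{|\mu|<\frac12\}$ and $b(\mu,x)=-H(\mu)x$, where
\[
H(\mu)=\Big(1-\frac{|\mu|^2}{10}\Big)I+N(\mu),\qquad
N(\mu)=\begin{pmatrix}\mu_1&\mu_2\\ \mu_2&-\mu_1\end{pmatrix}.
\]
The matrix $H$ is positive definite and $\|H\|\le\frac32$. For $|e|=1$ the matrix $N(e)$ is a reflection, so $q_e\ge\frac{81}{100}|x|^2$. Moreover $\beta_{ee}=x/5\notin\cT_\mu$, so the model is curved.

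Given $z$, choose a unit vector $u$ with $N(u)z=-z$. Put $s=1/(5+\mu\cdot u)\le\frac29$ and $\tau=su$. Then $w_\tau(x)=s(I+N(u))x$. This is the gradient of a convex quadratic, and it vanishes at $z$. Finally $|b\cdot w_\tau|\le\frac32\cdot\frac49|x|^2\le q_e$. Thus (P) holds, and no data set has a spurious root.
\end{example}

\begin{example}[Three regimes in a location model]\label{ex:loc}
Let $d=n_0=1$, $a=1$, $\M=\R$ and $b=-y-cy^3$, where $y=x-\mu$ and $c\ge0$ is known. The model is proper and satisfies Condition \ref{cond:smooth}. It is flat only for $c=0$. For $c>0$, Theorem \ref{th:rigid}(ii)(c) and translation invariance show that (P) fails at every $\mu$.

For $e=1$ and $\Phi'=w_\tau$, a direct computation gives
\[
L_\mu\Phi+q_e=G''(y)+\tau G'(y),\qquad G(y)=\tfrac12\big((1-3c)y^2+2cy^4+c^2y^6\big).
\]
Since $G'(0)=0$, property (Q) holds if and only if $c\le\frac13$. So the pseudo-true parameter is unique for all admissible drifts exactly when $c\le\frac13$.

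Let $p$ be the $\PP_{\mu_0}$-probability of a spurious root in a fixed nonempty bounded open interval. For small $\delta$ and large $T$, and suitable constants $\kappa,C>0$,
\[
p=0\ \ (c=0),\qquad 0<p\le e^{-\kappa T/\delta}\ \ (0<c<\tfrac13),\qquad p\ge e^{-CT}\ \ (c>\tfrac13).
\]

Only the upper bound remains to be proved. Put $R=\sum_i(x_i-x_{i-1})^2$. Identity \eqref{eq:key} with $\tau=0$ and summation by parts give
\[
\ell''(\mu)\le3c\big(R+(x_0-\mu)^2\big)-T .
\]
A spurious root in the interval therefore forces $R\ge T/(3c)-C$.

Write the true drift as $-U'$ with $U\ge0$. By It\^o's formula,
\[
\frac12\int_0^T(U'^2-U'')(X)\,dt\le U(x_0)+\int_0^TU'(X)\,dW-\frac12\int_0^TU'(X)^2\,dt .
\]
Since $U''\le\frac12U'^2+C$, the exponential supermartingale gives $\EE\, e^{Z/4}\le e^{C(1+T)}$ for $Z=\int_0^TU'(X)^2dt$.

Choose $\eta>0$ with $(1+\eta)^2+2\eta<1/(3c)$. Let $R_W$ be the sum of the squared increments of $W$. Then $R\le(1+\eta)R_W+(1+\eta^{-1})\delta Z$. For large $T$, a spurious root thus forces $R_W\ge(1+\eta)T$ or $(1+\eta^{-1})Z\ge\eta T/\delta$. The chi-square tail bound handles the first event, and the exponential moment of $Z$ handles the second.
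\end{example}

\begin{remark}
We do not claim a general upper bound on the probability of a spurious root. As the last example shows, such roots can be very rare in a correctly specified model that violates (P).
\end{remark}

\section{Auxiliary Results}\label{sec:aux}

Condition \ref{cond:basic} is in force throughout, and Condition \ref{cond:smooth} is assumed whenever elliptic multipliers or admissible drifts appear.

A \emph{closed walk} is a finite sequence $\by=(y_0,\dots,y_k)$ in $\R^d$ with $y_k=y_0$. A continuous vector field $w$ on $\R^d$ is the gradient of a convex $C^1$ function if and only if
\begin{equation}\label{eq:cyclic}
\sum_{i=1}^kw(y_{i-1})\cdot(y_i-y_{i-1})\le0\qquad\text{for every closed walk.}
\end{equation}
Indeed, by \cite[Theorem 24.8]{Roc}, \eqref{eq:cyclic} says that $w$ is a selection of the subdifferential of a convex function. A convex function whose subdifferential has a continuous selection is $C^1$.

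\subsection{A Liouville property}

\begin{lemma}\label{lem:liouville}
Fix $\mu$ and suppose that $B\xi=\nabla\Phi$. Assume either that $\Phi$ is convex and $b\cdot\nabla\Phi\ge0$, or that $\Phi\in C^2$ and $L_\mu\Phi\ge0$. Then $\xi=0$.
\end{lemma}

\begin{proof}
Let $X$ be the stationary solution and put $M(t)=\int_0^t\nabla\Phi(X)^T\sigma(X)\,dW$. This is a square integrable martingale because $\Sigma_\mu$ is finite.

The continuous process $\Phi(X(t))-M(t)$ is nondecreasing. In the second case this follows from It\^o's formula. In the first case, apply \eqref{eq:telescope} along partitions of $[s,t]$ with mesh tending to zero, to get
\[
\Phi(X(t))-\Phi(X(s))\ge\int_s^t\nabla\Phi(X)\cdot dX\ge M(t)-M(s).
\]

Let $g(u)=\log(1+e^u)$, so that $0<g'<1$ and $0<g''<1$. By It\^o's formula,
\[
g(\Phi(X(1)))-g(\Phi(X(0)))\ge\int_0^1g'(\Phi(X))\,dM+\frac12\int_0^1\big(g''(\Phi)\,\nabla\Phi^Ta\nabla\Phi\big)(X)\,dt .
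\]
The right side is integrable, so the left side has mean zero by Lemma \ref{lem:mean}. Hence $\nabla\Phi=0$ $\pi_\mu$-almost everywhere. This means $\xi^T\Sigma_\mu\xi=0$, and so $\xi=0$.
\end{proof}

\begin{corollary}\label{cor:bound}
For every compact $\M_0\subset\M$ there is a constant $C$ such that every convex or elliptic multiplier at $(\mu,e)\in\M_0\times\R^{n_0}$ satisfies $|\tau|\le C|e|^2$.
\end{corollary}

\begin{proof}
The case $e=0$ is Lemma \ref{lem:liouville}. By homogeneity we may otherwise take $|e|=1$.

Suppose there are multipliers $\tau_n$ of one kind at $(\mu_n,e_n)$ with $|\tau_n|\to\infty$. Along a subsequence, $\mu_n\to\mu$ and $-\tau_n/|\tau_n|\to\xi$ with $|\xi|=1$. Then $w_{\tau_n}/|\tau_n|\to B(\mu,\cdot)\xi$ locally uniformly; under Condition \ref{cond:smooth} the $x$-derivatives converge too. Also $q_{e_n}/|\tau_n|\to0$ pointwise. Being a gradient, property \eqref{eq:cyclic}, and the inequalities in Definition \ref{def:PQ} all pass to the limit. So $\xi$ contradicts Lemma \ref{lem:liouville}.
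\end{proof}

\subsection{Contrasts with an unstable critical point}

We use the following form of the separation theorem. Let $\mathcal D\subset\R^{n_0}\times\R$ be a convex cone containing the origin. If $(0,1)$ is not an interior point of $\mathcal D$, there is a pair $(\xi,\lambda)\ne0$ with
\begin{equation}\label{eq:sep}
\lambda\ge0,\qquad \xi\cdot v+\lambda s\le0\quad\text{for all }(v,s)\in\mathcal D .
\end{equation}

\begin{proposition}\label{prop:walk}
Suppose that {\rm(P)} fails at $\mu$. There is a function $\Lambda\in C^2(\M)$ with an unstable critical point at $\mu$ and with the following property. For every $x_0$ one can choose data $\bx^{m,\delta}$ starting at $x_0$ such that $T^{-1}\ell\to\Lambda$ in $C^2_{\rm loc}$ as $\delta\downarrow0$ and $T\to\infty$, at arbitrary relative rates.
\end{proposition}

\begin{proof}
Fix a pair $(e,z)$ for which (P) fails. For a closed walk $\by$ and for $y,\zeta\in\R^d$, define functions on $\M$ by
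\[
S_{y,\zeta}=\beta(\cdot,y)\cdot\zeta,\qquad F_{\by}=\sum_iS_{y_{i-1},\,y_i-y_{i-1}},\qquad R_y=-\tfrac12(\beta^Ta\beta)(\cdot,y).
\]
These describe a jump, a quick run around a closed walk, and a rest at $y$. Let $\cC$ be the convex cone generated by all the $F_{\by}$, all the $R_y$, and the jumps $S_{z,\zeta}$ from the fixed point $z$.

\smallskip\noindent
{\em Separation:} We claim that $(0,1)$ is an interior point of
\[
\mathcal D=\{(\nabla f(\mu),D^2f(\mu)[e,e]):f\in\cC\}.
\]
Otherwise take $(\xi,\lambda)$ as in \eqref{eq:sep} and put $w=B\xi+\lambda\beta_{ee}$. Testing with $F_{\by}$ gives \eqref{eq:cyclic}. Testing with $R_y$ gives $b\cdot w+\lambda q_e\ge0$. Testing with $S_{z,\pm\zeta}$ gives $w(z)=0$.

If $\lambda>0$, then $\tau=-\xi/\lambda$ is a convex multiplier with $w_\tau(z)=0$, contrary to the choice of $(e,z)$. If $\lambda=0$, then $\xi=0$ by Lemma \ref{lem:liouville}, which is also impossible. This proves the claim.

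\smallskip\noindent
{\em Nondegeneracy:} Put $\cJ f=(\nabla f(\mu),D^2f(\mu))$. Then $\cJ\cC$ is a finite-dimensional convex cone, and $\mathcal D$ is a linear image of it. Linear maps carry relative interiors onto relative interiors \cite[Theorem 6.6]{Roc}. So the relative interior of $\cJ\cC$ contains a point $(0,H)$ with $H[e,e]=1$.

The linear span of $\cC$ contains every $S_{y,\zeta}$. To see this, put $y'=y+\zeta$ and note that
\[
S_{y,\zeta}=F_{(z,y,y',z)}-F_{(z,y',z)}+S_{z,\zeta}.
\]
Moreover,
\[
\cJ\big(R_y+S_{y,b(\mu,y)}\big)=\big(0,-(B^TaB)(\mu,y)\big).
\]
Since $\Sigma_\mu$ is positive definite, some finite sum $G=\sum_l(B^TaB)(\mu,y_l)$ is positive definite. By the last two displays, $(0,G)$ lies in the span of $\cJ\cC$.

For small $\eta>0$, the point $(0,H-\eta G)$ is still in the relative interior of $\cJ\cC$. The matrix $H-\eta G$ is then invertible, and $(H-\eta G)[e,e]>0$. This point also remains in $\cJ\cC$ after subtracting a small multiple of $\cJ R_z$. After normalization we therefore obtain a finite sum
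\[
\Lambda=\sum_ks_kF_{\by_k}+\sum_lt_lR_{y_l}+S_{z,\zeta},\qquad s_k,t_l\ge0,\quad\sum_lt_l=1,
\]
which has an unstable critical point at $\mu$.

\smallskip\noindent
{\em Construction of the data:} Start at $x_0$. For each $k$ in turn, jump to the first point of $\by_k$ and go around $\by_k$ exactly $\lfloor Ts_k\rfloor$ times. For each $l$ in turn, jump to $y_l$ and stay there for $m_l$ steps. Finally jump to $z$, and then to $z+T\zeta$.

For $T\ge1$, the number of steps other than the stays is $O(T)=O(m\delta)$. So for small $\delta$ we can choose integers $m_l\ge0$ such that the total number of steps is $m$ and $m_l/m\to t_l$.

The last data point never enters \eqref{eq:lik} as an argument of $\beta$. Hence $\beta$ is evaluated only on a fixed finite set, and
\[
T^{-1}\ell=\sum_k\frac{\lfloor Ts_k\rfloor}{T}F_{\by_k}+\sum_l\frac{m_l}{m}R_{y_l}+S_{z,\zeta}+O(T^{-1}+\delta)
\]
in $C^2_{\rm loc}$. The right side tends to $\Lambda$.
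\end{proof}

We next construct misspecified drifts. Fix $\mu$. Call $\theta=(j,\rho)$ a \emph{perturbation} if $\rho\in C_c^\infty(\R^d)$, $j\in C_c^\infty(\R^d,\R^d)$ and $\dv j=0$. For $\nu\in\M$ put
\[
\Lambda_\theta(\nu)=\int\beta(\nu,x)\cdot\Big(j+\frac12\dv(a\rho)\Big)dx-\frac12\int(\beta^Ta\beta)(\nu,x)\,\rho\,dx .
\]
This is linear in $\theta$. Let $\cL_\mu$ be the contrast \eqref{eq:limit} for $b_*=b(\mu,\cdot)$. It is maximal at $\mu$, where its Hessian is $-\Sigma_\mu$.

\begin{proposition}\label{prop:drift}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\pi_\mu+\rho>0$ everywhere, then $\cL_\mu+\Lambda_\theta$ is a positive multiple of $\cL_*$ for the admissible drift
\begin{equation}\label{eq:bstar}
b_*=b(\mu,\cdot)+\frac{j+\frac12\dv(a\rho)-b(\mu,\cdot)\rho}{\pi_\mu+\rho},
\end{equation}
and $\pi_*$ is proportional to $\pi_\mu+\rho$.
\item If there is no elliptic multiplier at $(\mu,e)$, then there are perturbations $\theta_0,\dots,\theta_{n_0}$ such that $\rho_0\ge0$,
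\[
\nabla\Lambda_{\theta_0}(\mu)=0,\qquad D^2\Lambda_{\theta_0}(\mu)[e,e]=1,
\]
and the vectors $\nabla\Lambda_{\theta_k}(\mu)$, $1\le k\le n_0$, form a basis of $\R^{n_0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:bstar},
\[
b_*(\pi_\mu+\rho)-\tfrac12\dv\big(a(\pi_\mu+\rho)\big)=b(\mu,\cdot)\pi_\mu-\tfrac12\dv(a\pi_\mu)+j .
\]
The right side has zero divergence. Thus $\int(L_*f)(\pi_\mu+\rho)\,dx=0$ for all $f\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, the normalization of $\pi_\mu+\rho$ is the stationary distribution. Substitution in \eqref{eq:limit} gives the assertion.

(ii) The set
\[
\mathcal D=\{(\nabla\Lambda_\theta(\mu),D^2\Lambda_\theta(\mu)[e,e]):\rho\ge0\}
\]
is a convex cone, and it suffices to show that $(0,1)$ is an interior point. If it is not, take $(\xi,\lambda)$ as in \eqref{eq:sep} and put $w=B\xi+\lambda\beta_{ee}$. After an integration by parts, \eqref{eq:sep} reads
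\[
\int w\cdot j\,dx-\int\Big(\frac12\tr(aDw)+b\cdot w+\lambda q_e\Big)\rho\,dx\le0 .
\]

Take $\rho=0$, and for $k\ne l$ let $j$ have just the two components $j_k=\partial_l\psi$ and $j_l=-\partial_k\psi$, with $\psi\in C_c^\infty$. This shows that $Dw$ is symmetric, so $w=\nabla\Phi$. (For $d=1$ this is automatic.) Taking $j=0$ then gives $L_\mu\Phi+\lambda q_e\ge0$. If $\lambda>0$, then $-\xi/\lambda$ is an elliptic multiplier. If $\lambda=0$, then $\xi=0$ by Lemma \ref{lem:liouville}. Both cases are impossible.
\end{proof}

\subsection{Integrating the curvature condition}

Give $C(\R^d,\R^d)$ the topology of locally uniform convergence.

\begin{lemma}\label{lem:flat}
Let $\cN$ be a closed subspace of $C(\R^d,\R^d)$. Suppose that for all $(\mu,e)$ there is a $\tau$ with $w_\tau\in\cN$ and $|\tau|\le C|e|^2$, where $C$ is locally uniform in $\mu$. Then $\cT_\mu+\cN$ does not depend on $\mu$, and it contains every difference $\beta(\mu,\cdot)-\beta(\mu',\cdot)$.
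\end{lemma}

\begin{proof}
Fix $\mu_1$. Let $\Xi$ be a continuous linear functional that vanishes on the closed subspace $\cT_{\mu_1}+\cN$, and put $f(\mu)=\Xi(\beta(\mu,\cdot))$. Then $f\in C^2(\M)$ and $\nabla f(\mu_1)=0$. Since $\Xi(w_\tau)=0$, we have $D^2f[e,e]=\tau\cdot\nabla f$. Hence $\|D^2f\|\le C|\nabla f|$ on compact sets.

Gronwall's inequality along segments gives $\nabla f\equiv0$. By the Hahn--Banach theorem, $\cT_{\mu_1}+\cN$ contains $\cT_\mu$ and $\beta(\mu,\cdot)-\beta(\mu_1,\cdot)$ for every $\mu$. As $\mu_1$ was arbitrary, the lemma follows.
\end{proof}

\section{Proofs of the characterization and rigidity theorems}\label{sec:proofs}

\begin{proof}[{\bf Proof of Theorem \ref{th:sample}}]
(i)$\Rightarrow$(ii). Given the data, $\mu$ and $e$, choose $\tau$ by (P) with $z=x_{m-1}$, and write $w_\tau=\nabla\Phi$. The last term of the first sum in \eqref{eq:key} vanishes. By \eqref{eq:telescope}, the remaining terms of that sum add up to at most $\Phi(z)-\Phi(x_0)$. This is nonpositive because $z$ minimizes $\Phi$. The second sum in \eqref{eq:key} is nonnegative. With Corollary \ref{cor:bound} we obtain
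\begin{equation}\label{eq:hess}
D^2\ell(\mu)[e,e]\le\tau\cdot\nabla\ell(\mu)\le C|\nabla\ell(\mu)|\,|e|^2
\end{equation}
on a compact neighborhood of $\mu_1$. The constant $C$ does not depend on $m$, $\delta$ or the data.

Choose $r$ so that the closed ball lies in that neighborhood and $Cr\le1$. For $e\ne0$ and $\mu$ in the open ball,
\[
D^2\gamma[e,e]\ge\frac{2|e|^2}{r^2-|\mu-\mu_1|^2}>C|\nabla\gamma|\,|e|^2 .
\]
At a critical point of $\ell-\lambda\gamma$ we have $\nabla\ell=\lambda\nabla\gamma$. By \eqref{eq:hess}, the Hessian of $\ell-\lambda\gamma$ is negative definite there. The superlevel sets of $\ell-\lambda\gamma$ in the ball are compact, so (ii) follows from Lemma \ref{lem:global}.

(ii)$\Rightarrow$(iii). Let $\mu_1$ be a root. Since $\nabla\gamma(\mu_1)=0$, it is the critical point of $\ell-\lambda\gamma$, and hence its maximizer, for every $\lambda>0$. Letting $\lambda\downarrow0$ shows that $\mu_1$ maximizes $\ell$ on the ball.

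The implication (iii)$\Rightarrow$(iv) is immediate. The statement about global maximizers follows from (iii) and Lemma \ref{lem:global}.

Finally suppose that (P) fails at $\mu$. By Proposition \ref{prop:walk} and Lemma \ref{lem:persist}, the data $\bx^{m,\delta}$ belong to the open set $\cS(O)$ for all small $\delta$ and large $T$. By Condition \ref{cond:basic}(ii) and the Markov property, the law of $(X(\delta),\dots,X(m\delta))$ charges every nonempty open set. This proves \eqref{eq:positive}, and with it (iv)$\Rightarrow$(i).

For the same data, $T^{-1}\ell-\gamma_T\to\Lambda$ in $C^1_{\rm loc}$. The $C^1$ assertion of Lemma \ref{lem:persist} therefore applies to all data in a neighborhood of $\bx^{m,\delta}$. This proves the last claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:limit}}]
(i)$\Rightarrow$(ii). Let $\mu$ be a critical point of $\cL_*$, let $e\ne0$, and let $\tau$ be an elliptic multiplier with $w_\tau=\nabla\Phi$. Both $\nabla\Phi$ and $D^2\Phi$ are bounded by a multiple of a power of $V$. It\^o's formula for the stationary process, \eqref{eq:moments} and Lemma \ref{lem:mean} give $\int L_*\Phi\,d\pi_*=0$. In the same way $\int L_\mu\Phi\,d\pi_\mu=0$. Since $\nabla\cL_*(\mu)=0$,
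\[
D^2\cL_*(\mu)[e,e]=\int\big(w_\tau\cdot(b_*-b)-q_e\big)\,d\pi_*=-\int(L_\mu\Phi+q_e)\,d\pi_* .
\]
The last integrand is continuous and nonnegative. It is not identically zero, because its $\pi_\mu$-integral is $\Sigma_\mu[e,e]>0$. As $\pi_*$ has a positive density, $D^2\cL_*(\mu)[e,e]<0$.

(ii)$\Rightarrow$(i), and \eqref{eq:exp}. Suppose there is no elliptic multiplier at $(\mu,e)$, and take $\theta_0$ from Proposition \ref{prop:drift}(ii). For every $s\ge0$, the function $\cL_\mu+s\Lambda_{\theta_0}$ is a positive multiple of an admissible contrast. It has a critical point at $\mu$, with Hessian $sD^2\Lambda_{\theta_0}(\mu)-\Sigma_\mu$. This matrix is positive in the direction $e$ for large $s$, and it is singular for only finitely many $s$. Hence some admissible $\cL_*$ has an unstable critical point at $\mu$, and (ii) fails.

Put $A=\{\BX\in\cS(O)\}$. By \eqref{eq:limit} and Lemma \ref{lem:persist}, $\PP_*(A)\to1$. By Girsanov's theorem and \eqref{eq:moments}, the relative entropy of $\PP_*$ with respect to $\PP_{\mu_0}$ on $[0,T]$ is
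\[
\mathcal H_T=\frac12\,\EE_*\int_0^T\big|\sigma^{-1}\big(b_*-b(\mu_0,\cdot)\big)\big|^2(X(t))\,dt\le CT .
\]
The entropy inequality $\PP_*(A)\log(1/\PP_{\mu_0}(A))\le\mathcal H_T+\log2$ now gives \eqref{eq:exp}.

Assume from now on that the model is proper. Then (ii)$\Rightarrow$(iii) by Lemma \ref{lem:global}, and (iii)$\Rightarrow$(iv) because a maximizer exists.

(iv)$\Rightarrow$(i). We use a continuation argument, in the spirit of topological proofs of the Bunt--Motzkin theorem. Suppose that (iv) holds but there is no elliptic multiplier at $(\mu,e)$. With the perturbations of Proposition \ref{prop:drift}(ii), put
\[
f_{s,t}=\cL_\mu+s\Lambda_{\theta_0}+\sum_{k=1}^{n_0}t_k\Lambda_{\theta_k}.
\]
Let $\Omega$ be the set of $(s,t)\in\R\times\R^{n_0}$ for which $\pi_\mu+s\rho_0+\sum_kt_k\rho_k>0$ everywhere. This set is open and contains $[0,\infty)\times\{0\}$. By Proposition \ref{prop:drift}(i) and hypothesis (iv), $f_{s,t}$ has a unique maximizer $\hat\mu(s,t)$ for every $(s,t)\in\Omega$.

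We first check that $\hat\mu$ is continuous. Let $(s,t)$ range over a compact subset of $\Omega$. The fields $b_*-b(\mu,\cdot)$ in \eqref{eq:bstar} are then uniformly bounded and have a common compact support. The densities $\pi_*$ are uniformly bounded below on the ball $K$ in the definition of properness. The inequality $f_{s,t}(\hat\mu)\ge f_{s,t}(\mu)$ therefore bounds $\int_K|b(\hat\mu,x)|^2dx$. So $\hat\mu$ stays in a compact subset of $\M$, and continuity follows from uniqueness.

The set $I=\{s\ge0:\hat\mu(s,0)=\mu\}$ is closed and contains $0$. We show that it is open in $[0,\infty)$. Let $s_0\in I$, and consider the continuous map
\[
\Psi(s,t)=(s,\hat\mu(s,t)).
\]
Suppose $\hat\mu(s,t)=\hat\mu(s,t')=\nu$ with $(s,t)$ and $(s,t')$ near $(s_0,0)$. Subtracting the two critical point equations gives $\sum_k(t_k-t_k')\nabla\Lambda_{\theta_k}(\nu)=0$. These gradients are linearly independent for $\nu$ near $\mu$, so $t=t'$. Thus $\Psi$ is injective on a neighborhood of $(s_0,0)$.

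By invariance of domain, the image of that neighborhood contains $(s,\mu)$ for all $s$ near $s_0$. For such $s$ there is a $t$ with $\hat\mu(s,t)=\mu$. Then
\[
0=\nabla f_{s,t}(\mu)=\sum_kt_k\nabla\Lambda_{\theta_k}(\mu),
\]
which forces $t=0$. So $I$ is open, and therefore $I=[0,\infty)$. This is impossible, since $D^2f_{s,0}(\mu)[e,e]>0$ for large $s$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:rigid}}]
(i) The gradients form a closed subspace $\cN$ of $C(\R^d,\R^d)$. By Corollary \ref{cor:bound}, Lemma \ref{lem:flat} applies to it. Fix $\mu_1$, put $\omega_0=\beta(\mu_1,\cdot)$, and let $\omega_1,\dots,\omega_k$ represent a basis of $(\cT_{\mu_1}+\cN)/\cN$. This gives \eqref{eq:vort}. Each $\cT_\mu$ projects onto the whole quotient, so $D\phi$ has rank $k$ everywhere.

(ii) It is enough to prove that
\begin{equation}\label{eq:flat}
\beta_{ee}\in\cT_\mu\qquad\text{for all }\mu\text{ and }e .
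\end{equation}
Indeed, a $\tau$ with $w_\tau=0$ is a convex multiplier, so Corollary \ref{cor:bound} bounds it. The argument of (i) with $\cN=\{0\}$ then shows that the model is flat.

Fix $(\mu,e)$, and let $\cK$ be the set of fields $w_\tau$ as $\tau$ ranges over the convex multipliers. This set is convex, and it is compact by Corollary \ref{cor:bound}. By (P), for every $z$ it contains a field $w^{[z]}$ that vanishes at $z$. We must show that $0\in\cK$.

\smallskip\noindent
{\em Case (a):} The difference of two elements of $\cK$ is a gradient in $\cT_\mu$. So $\cK$ has a single element, and that element vanishes at every $z$.

\smallskip
For the other two cases we let $z$ tend to infinity. By monotonicity, $w^{[z]}(x)\cdot(z-x)\le0$. Take $z=su$ with $u\ne0$, divide by $s$, and let $s\to\infty$ along a sequence for which $w^{[z]}$ converges. We obtain a field $w^u\in\cK$ with
\begin{equation}\label{eq:onesign}
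w^u(x)\cdot u\le0\qquad\text{for all }x .
\end{equation}

\smallskip\noindent
{\em Case (b):} First suppose that $b(\mu,\cdot)\not\equiv0$. By analyticity there is an interval $J$ on which neither $b(\mu,x)$ nor the row vector $B(\mu,x)$ vanishes. Let $x\in J$ and let $e\in\ker B(\mu,x)$. Then $q_e(x)=0$, so $b(\mu,x)\,w(x)\ge0$ for every $w\in\cK$.

By \eqref{eq:onesign}, $w^{1}\le0\le w^{-1}$. Hence one of these two functions vanishes at $x$. That function is nondecreasing and does not change sign, so it vanishes on a half-line. Being analytic, it vanishes identically.

The quadratic map $e\mapsto\beta_{ee}\bmod\cT_\mu$ therefore vanishes on each hyperplane $\ker B(\mu,x)$, $x\in J$. There are infinitely many such hyperplanes. If not, they would all coincide by continuity. Since $n_0\ge2$, some $e\ne0$ would then satisfy $Be=0$ on $J$, hence on $\R$, contradicting Condition \ref{cond:basic}(iii). A quadratic form that vanishes on three distinct hyperplanes is zero. So \eqref{eq:flat} holds at $\mu$.

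The parameters with $b(\mu,\cdot)\equiv0$ are isolated, because $\xi\mapsto B\xi$ is injective. At these points \eqref{eq:flat} follows by continuity, using Corollary \ref{cor:bound}.

\smallskip\noindent
{\em Case (c):} The function $t\mapsto w^u(x+tu)\cdot u$ is a nondecreasing polynomial. It is nonpositive by \eqref{eq:onesign}, so it is constant. Thus $Dw^u(x)[u,u]=0$ for all $x$.

Since $n_0=1$, the set $\cK$ is a segment with endpoints $v_0$ and $v_1$, possibly equal. The matrices $Dv_i(x)$ are positive semidefinite, so each set
\[
E_i=\{u:\ Dv_i(x)[u,u]=0\text{ for all }x\}
\]
is a linear subspace. Write $w^u$ as a convex combination of $v_0$ and $v_1$. Then $u\in E_i$ whenever $v_i$ has positive weight. Hence $E_0\cup E_1=\R^d$, and we may assume that $E_0=\R^d$. This means that $v_0$ is constant.

If $v_0=0$ we are done. Otherwise, \eqref{eq:onesign} shows that $w^u\ne v_0$ for every $u$ in the open half-space $\{u:v_0\cdot u>0\}$. That half-space is then contained in $E_1$, so $v_1$ is constant too. All elements of $\cK$ are now constant, and hence $w^{[0]}=0$.
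\end{proof}

\appendix
\section{}\label{sec:app}

\begin{lemma}\label{lem:mean}
Let $Y$ and $Y'$ be real random variables with the same law. If $(Y-Y')^-$ is integrable, then $Y-Y'$ is integrable and has mean zero.
\end{lemma}

\begin{proof}
Let $\chi_n(y)=(-n)\vee(y\wedge n)$. The variable $\chi_n(Y)-\chi_n(Y')$ has mean zero. Its positive and negative parts increase to those of $Y-Y'$. Apply monotone convergence.
\end{proof}

The second assertion of the next lemma is the criterion of \cite{MSS}.

\begin{lemma}\label{lem:global}
Let $O\subset\R^{n_0}$ be open and connected, and let $f\in C^2(O)$ have compact superlevel sets. If every critical point is a local maximizer, then every critical point is a global maximizer. If the Hessian is negative definite at every critical point, then there is exactly one critical point.
\end{lemma}

\begin{proof}
The ascent flow $\dot\mu=\nabla f(\mu)$ exists for all positive times. Along the orbit of $\mu$, the value of $f$ increases to a limit $f_\infty(\mu)=c$. The orbit approaches the compact set $Z_c$ of critical points at level $c$.

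All points of $Z_c$ are local maximizers. So $Z_c$ has a relatively compact open neighborhood $N$ such that $f\le c$ near $\overline N$. Any point of $\overline N$ with $f=c$ is then a local maximizer and lies in $Z_c$. Hence $\max_{\partial N}f<c$.

For small $\eta>0$, the open set $N\cap\{f>c-\eta\}$ is therefore forward invariant. The orbit of $\mu$ enters it, and so do the orbits of all nearby points. It follows that $f_\infty$ is continuous. Its values are local maximum values of $f$, and there are only countably many of these, since each is the maximum of $f$ over some ball with rational center and radius. As $O$ is connected, $f_\infty$ is constant. This proves the first assertion.

In the second case the critical points are isolated attractors. Their basins are disjoint open sets that cover $O$, so there is only one.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $f\in C^2(\M)$ have an unstable critical point $\mu$, and let $O$ be a neighborhood of $\mu$. Every $g$ close enough to $f$ in $C^2_{\rm loc}$ has an unstable critical point in $O$. Every $g$ close enough to $f$ in $C^1_{\rm loc}$ has a critical point in $O$ that is not a global maximizer.
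\end{lemma}

\begin{proof}
Put $H=D^2f(\mu)$ and choose $\mu_1$ with $f(\mu_1)>f(\mu)$. Take a closed ball in $O$, with center $\mu$ and radius $r$, so small that on it $f<f(\mu_1)$, the matrix $D^2f$ is invertible with a positive eigenvalue, and
\[
|\nu-\mu-H^{-1}\nabla f(\nu)|\le r/2 .
\]
If $g$ is $C^1$-close to $f$, the map $\nu\mapsto\nu-H^{-1}\nabla g(\nu)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $\nu$. This is a critical point of $g$, and $g(\nu)<g(\mu_1)$. If $g$ is $C^2$-close to $f$, the critical point is unstable.
\end{proof}

\end{document}
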